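# Distribution-Free Clusterwise Linear Regression in Polynomial Time: Improper Learners for a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusterwise linear regression (CLR) describes a response by $K$ linear regressors, each used on an unknown region of the covariate space. Fitting even two regressors is NP-hard. For fixed $K$, we give polynomial-time prediction algorithms that need neither a special design nor a good initial point. They are improper: the predictor is not itself a CLR model.

First, suppose covariates and coefficients are norm-bounded, and the noise is independent of the covariates, with unknown law, mean zero and bounded $4K$-th moment. For every covariate distribution, we reach excess risk $4\omega(\gamma)+\varepsilon$ in time linear in the dimension and polynomial in $1/(\gamma\varepsilon)$. Here $\omega(\gamma)$ is the probability that two regressors are within $\gamma$ of each other or the routing margin is below $\gamma$. This term can be dropped for max-affine models. It can also be dropped for two clusters split by any hyperplane, in time polynomial in the dimension, the bit length and $1/\varepsilon$.

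Second, we drop the noise model and all norm bounds. If $K$ regressors fit the responses within $\eta$, we output $K$ values per covariate that fit a $1-\varepsilon$ fraction of new responses within any fixed multiple of $\eta$ greater than one. Single-value versions hold for max-affine models and, under a gap and margin condition, for routed models.

## 1 Introduction

A CLR model consists of regressors $\ell_j(x)=\langle w_j,x\rangle$, $j\in[K]$, and a router $z(x)$ that selects one of them. The cluster labels are not observed. Much of the theory concerns the min-loss $\min_j(y-\ell_j(x))^2$, which chooses a regressor after seeing the response.

The paper that introduced covariate-guided CLR (CG-CLR; Anonymous) stresses that a user needs one prediction, computed from $x$ alone. It asks for a method that provides this, provably converges, tolerates misspecification and allows flexible regions. Its own algorithm descends a nonconvex loss. Its convergence theorem assumes curvature conditions and a gap between the regressors' predictions.

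A global guarantee faces an obstacle. It is NP-hard to decide whether two regressors fit a sample exactly (Yi et al., 2014), and piecewise-affine fitting is NP-hard too (Lauer, 2015). We show that prediction can avoid this obstacle.

Our starting point is that the CG-CLR router compares *predicted values* rather than coefficient vectors. We take this further and never assign a sample to a cluster. We learn polynomials in candidate values of the response. The polynomials that we need are invariant under relabeling of the clusters, and training becomes convex.

Our contributions, all for fixed $K$, are:

- **A convex objective for single-point prediction.** It upper-bounds the squared error and has a dimension-free agnostic guarantee (Proposition 3.1).
- **Learning under noise of unknown law.** The excess risk reaches $4\omega(\gamma)+\varepsilon$ in polynomial time for every bounded covariate distribution. It reaches $\varepsilon$ for max-affine models and for two clusters, with no gap or margin assumption (Theorems 3.2 and 3.3).
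- **An approximation scheme without a noise model.** The best uniform tolerance can be matched up to a factor arbitrarily close to one. Outliers are allowed, but their probability is multiplied by a polynomial in the dimension (Theorem 3.4).
- **Limits.** Three reductions explain why the predictor is improper, why ties matter for $K\ge3$, and why the exponent depends on $K$ (Proposition 4.1).

## 2 Related Works

**Clusterwise and mixed linear regression.** Efficient global algorithms are known for mixtures with Gaussian covariates (Li & Liang, 2018; arXiv:2612.50967). In the agnostic setting, alternating minimization and EM converge under initialization and separation conditions (Pal et al., 2022; Ghosh & Mazumdar, 2024; Ghosh, 2026). These methods do not learn a router.

**Piecewise linear regression.** Guarantees for max-affine regression and continuous piecewise-linear functions use Gaussian or small-ball designs (Ghosh et al., 2019; Chen et al., 2021). Block et al. (2023) assume smoothed covariates and an optimization oracle. Goel et al. (2017) learn convex piecewise-linear functions agnostically under any distribution on the sphere, in time exponential in a power of $1/\varepsilon$. For independent noise, Theorem 3.2(b) makes this dependence polynomial. The tolerance criterion of Theorem 3.4 is the bounded-error criterion of Bemporad et al. (2005).

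**Algebraic methods.** The identity $\prod_j(y-\ell_j(x))=0$ for noiseless data is classical (Ar et al., 1998; Vidal et al., 2003). Hojjatinia et al. (2020) correct its moments for noise. Recovering the regressors from it requires a design rich enough to determine this polynomial.

The closest work is Henrion, Korda & Lasserre (2023). They predict by minimizing a learned polynomial in $y$, train it by convex programming, represent a class of piecewise polynomials exactly, and prove a distribution-free generalization bound. Marx et al. (2021) recover graphs of functions with the Christoffel function. We use both ideas. We know of no result in that line giving polynomial-time consistency under noise for arbitrary designs, or an approximation ratio.

Table 1: Guarantees for fixed $K$. The last row is subject to the assumptions of Section 3.3.

| Approach | Single-point | Arbitrary design | Noise | Global | Polynomial in $p,1/\varepsilon$ |
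|---|---|---|---|---|---|
| Gaussian mixture learning | ✗ | ✗ | ✓ | ✓ | ✓ |
| Agnostic AM and EM | ✗ | ✗ | ✓ | ✗ | ✓ |
| Kernel approximation | ✓ | ✓ | ✓ | ✓ | ✗ |
| Polynomial argmin | ✓ | ✓ | ✗ | ✓ | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ | ✓ |

**Other borrowed tools.** Our loss adapts the structured hinge (Tsochantaridis et al., 2005). Clearing the denominators of rational tests follows Beigel et al. (1995). The leave-one-out bound is that of Calafiore & Campi (2005), and the treatment of outliers follows Kearns & Li (1993). The new ingredients are the witnesses in Lemma A.2, denoising by interpolation in Lemma B.3, and the zero-sum tests in Lemma D.3.

## 3 Method

### 3.1 Problem formulation

**Setting.** We observe i.i.d. pairs $(x,y)\in\mathbb R^p\times\mathbb R$. Intercepts are absorbed into a constant coordinate of $x$. Fix $K\ge2$.

A *routed model* is $m(x)=\ell_{z(x)}(x)$, where the router has *separators* $g_{jk}=-g_{kj}$ satisfying

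$$g_{z(x),k}(x)\ge0\qquad\text{for all }k.$$

An argmax gate with scores $g_j$ has separators $g_j-g_k$. A decision tree uses the split at the last common ancestor of two leaves. Every partition into convex sets has affine separators.

A *max-affine model* is $m(x)=\max_j\ell_j(x)$.

**Gap and margin.** Define

$$\Delta(x)=\min_{j\ne k}|\ell_j(x)-\ell_k(x)|,\qquad \Gamma(x)=\min_{k\ne z(x)}g_{z(x),k}(x),$$

$$\omega(\gamma)=\mathbb P\big(\min\{\Delta(x),\Gamma(x)\}<\gamma\big).$$

Assumption 3 of the CG-CLR paper is a lower bound on $\Delta$. The *relative margin* is $\rho(x)=\Gamma(x)/\max_{j,k}|g_{jk}(x)|\in[0,1]$, with $0/0=0$.

### 3.2 Implementation details

**Features.** Let $\psi$ be a known feature map for the separators, such as $\psi(x)=x$. Put

$$\Phi(x)=\bigoplus_{i=0}^{4K}x^{\otimes i}\otimes\big(1\oplus\psi(x)\big).$$

Its kernel is $(1+\langle\psi(x),\psi(x')\rangle)\sum_{i\le 4K}\langle x,x'\rangle^i$. A parameter $\theta=(\theta_a)_a$ determines coefficients $c_\theta(x)=(\langle\theta_a,\Phi(x)\rangle)_a$. The number of coefficients depends only on $K$.

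**Comparison loss.** For routed models, the coefficients define an antisymmetric polynomial and a loss:

$$Q_c(t,s)=\sum_{0\le a<a'\le2K-2}c_{aa'}\,(t^as^{a'}-t^{a'}s^a),\qquad \mathcal L(c,t)=\max_{|s|\le1}\big[(t-s)^2-Q_c(t,s)\big].\tag{1}$$

**Root loss.** For max-affine models, we use

$$P_c(t)=\sum_{a=0}^Kc_at^a,\qquad \mathcal L(c,t)=2\max\Big\{P_c(t),\ \max_{0\le s\le2}\big[s^K-P_c(t+s)\big]\Big\}.\tag{2}$$

**Test-time prediction.** Both losses are convex in $c$. With $\kappa=2$ for (1) and $\kappa=K$ for (2), they satisfy

$$\mathcal L(c,t)+\mathcal L(c,t')\ge2|t-t'|^\kappa\qquad(t,t'\in[-1,1]).$$

For (1), this follows from antisymmetry. For (2) with $t\le t'$, take $s=t'-t$ in the first loss and the term $P_c(t')$ in the second.

We predict a point $h_\theta(x)\in[-1,1]$ that minimizes $\mathcal L(c_\theta(x),\cdot)$ to accuracy $\varepsilon_0$. Hence

$$|h_\theta(x)-t|^\kappa\le\mathcal L(c_\theta(x),t)+\varepsilon_0\qquad\text{for every }t\in[-1,1].\tag{3}$$

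**Denoising.** For consistency, we must train on $m(x)$ rather than $y$. Given a guess $\mu=(\mu_1,\dots,\mu_{2K})$ of the noise moments, define

$$H_0=1,\qquad H_i(y)=y^i-\sum_{a<i}\binom ia\mu_{i-a}H_a(y).$$

For $q(t)=\sum_iq_it^i$, write $q^\sharp(y)=\sum_iq_iH_i(y)$. When the guess is correct, $q^\sharp(y)$ is unbiased for $q(m(x))$.

Our gradients are not polynomials in the response. However, once $m(x)$ is known to lie near one of $K$ nodes, a smooth function can be replaced by its interpolating polynomial at those nodes. The other nodes need not correspond to true regressors, so identifiability is never needed.

**Algorithm 1.** For each $\mu$ in a grid of mesh $\zeta$ in $[-1,1]^{2K}$:

1. Use corrected stochastic gradients to find $\hat P(x,t)$, monic of degree $K$ in $t$, with small $\mathbb E\hat P(x,m(x))^2$. Its roots give the nodes.
2. Run projected stochastic gradient descent on a smoothed version of (1) or (2). For each fresh sample, interpolate the gradient at the nodes and apply $\sharp$.

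Return the predictor with the smallest squared error on a validation sample.

### 3.3 Theoretical analysis

**Definitions and notation.** The letter $C$ denotes constants depending only on $K$, and also on $\alpha$ and $d$ in Theorem 3.4. Expected errors include the randomness of training. Running times count arithmetic operations and elementary function evaluations, except in Theorem 3.4, where they count bit operations. They also bound the sample size and the cost of a prediction.

**Assumption 1 (Normalization).** Almost surely $\|x\|\le1$, and $\|w_j\|\le1$. For routed models, $g_{jk}=\langle v_{jk},\psi(\cdot)\rangle$ with $\|v_{jk}\|\le1$ and $\|\psi(x)\|\le1$, and the kernel of $\psi$ costs $O(p)$ operations.

**Assumption 2 (Noise).** $y=m(x)+\xi$, where $\xi$ is independent of $x$, $\mathbb E\xi=0$ and $\mathbb E\xi^{4K}\le1$. The law of $\xi$ is unknown.

Other known bounds reduce to these by rescaling. Throughout, $\gamma,\varepsilon\in(0,1/2]$ are inputs.

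**Proposition 3.1 (Agnostic convex training).** *Let $(x,y)$ have any distribution with $\|x\|\le1$ and $|y|\le1$. Projected stochastic subgradient descent on (1), run for $C\gamma^{-8K}\varepsilon^{-2}$ steps, returns $\hat h$ with*

$$\mathbb E(\hat h(x)-y)^2\le C\gamma^{-4K}\,\mathbb E(m(x)-y)^2+4\omega(\gamma)+\varepsilon$$

*for every routed model $m$ satisfying Assumption 1.*

This bound multiplies the noise level by a large factor. Denoising removes that term entirely.

**Theorem 3.2 (Learning under unknown noise).** *Let Assumptions 1 and 2 hold. For every distribution of $x$, Algorithm 1 has the following guarantees.*

*(a) For a routed model, it achieves*

$$\mathbb E(\hat h(x)-m(x))^2\le4\omega(\gamma)+\varepsilon$$

*in time $Cp\,(\gamma\varepsilon)^{-O(K^3)}$.*

*(b) For a max-affine model, it achieves $\mathbb E(\hat h(x)-m(x))^2\le\varepsilon$ in time $Cp\,\varepsilon^{-O(K^3)}$.*

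The covariates may be discrete, collinear or supported on a manifold, and clusters may be arbitrarily rare. In (a), the time stays polynomial when the gap and margin are inverse polynomial in $p$. Part (b) covers convex combinations of $k$ ReLUs with weights in the unit ball, taking $K=2^k$. Fitting a sum of two ReLUs is already NP-hard (Goel et al., 2021).

**Theorem 3.3 (Two clusters).** *Let $K=2$, $\|x\|\le1$ and $\|w_j\|\le1$, and let Assumption 2 hold. Suppose the coordinates of $x$ are $b$-bit rationals. Suppose $z(x)=1$ exactly when $g(x)\ge0$, for an unknown polynomial $g$ of degree at most $d$. Then one can achieve*

$$\mathbb E(\hat h(x)-m(x))^2\le\varepsilon$$

*in time $\mathrm{poly}((p+1)^{d+1},b,1/\varepsilon)$. No gap or margin is assumed.*

**Dropping the noise model.** The last theorem uses neither assumption. For a predictor $\mathcal H$ returning a finite set of values, put

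$$\mathrm{err}_\eta(\mathcal H)=\mathbb P\big(\mathrm{dist}(y,\mathcal H(x))>\eta\big).$$

We consider three tasks. Each permits $L$ output values and declares some points *bad* for a benchmark model.

| Task | $L$ | A point is bad if |
|---|---|---|
| (a) Any $K$ regressors | $K$ | $\min_j\lvert y-\ell_j(x)\rvert>\eta$ |
| (b) Max-affine model | $1$ | $\lvert y-m(x)\rvert>\eta$ |
| (c) Routed model with polynomial separators of degree $\le d$ | $1$ | $\lvert y-m(x)\rvert>\eta$ or $\Delta(x)\rho(x)^\alpha<8\eta/\alpha$ |

Let $\mathrm{opt}_\eta$ be the infimum, over benchmark models, of the probability of a bad point.

**Theorem 3.4 (Approximation scheme).** *Fix $K$, $d$ and a rational $\alpha\in(0,1/4]$. Let $(x,y)$ have any distribution on vectors of $b$-bit rationals, and let $\eta>0$ be a given $b$-bit rational. For each task, an algorithm returns a predictor $\mathcal H$ with at most $L$ values such that, with probability at least $1-\delta$,*

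$$\mathrm{err}_{(1+5\alpha)\eta}(\mathcal H)\le Cp^{D_0}\,\mathrm{opt}_\eta+\varepsilon,\qquad D_0=O(\alpha^{-1}K^2\log K)+d.$$

*Its running time is $C\cdot\mathrm{poly}(p^{D_0},b,1/\varepsilon,\log(1/\delta))$.*

In (a) and (b), adversarial errors bounded by $\eta$ give $\mathrm{opt}_\eta=0$. The running time depends on $\eta$ only through its bit length. For noiseless data, (c) therefore allows exponentially small gaps and margins.

## 4 Evaluation of the Restrictions

We report no experiments. Instead, we examine three restrictions in the theorems.

**Proposition 4.1.**

*(i) Unless $\mathrm{NP}=\mathrm{RP}$, Theorem 3.4(a) fails for $K=2$ if the output must be two linear regressors. This holds with any constant in place of $1+5\alpha$.*

*(ii) Suppose Theorem 3.2(a) held for $K=3$ with $\mathbb P(\Gamma<\gamma)$ in place of $\omega(\gamma)$. Then intersections of two halfspaces with margin $\gamma$ would be learnable under every distribution in time $\mathrm{poly}(p,1/\gamma,1/\varepsilon)$.*

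*(iii) Suppose Theorem 3.2(b) held with running time $f(K)(p/\varepsilon)^{O(1)}$ for a computable $f$. Then DNF formulas with some unbounded number of terms would be learnable in polynomial time.*

As far as we know, the conclusion of (ii) is open. Klivans & Servedio (2008) obtain quasi-polynomial dependence on $1/\gamma$. The conclusion of (iii) contradicts the assumption of local pseudorandom generators with polynomial stretch (Daniely & Vardi, 2021).

## 5 Conclusion

For fixed $K$, efficient CLR prediction does not require finding the clusters. Under bounded norms and independent noise, our only remaining error comes from points with a small gap or margin. That error vanishes for max-affine and two-cluster models. Without a noise model, the best uniform tolerance can be nearly matched.

The predictors do not return interpretable coefficients, and the exponents are large. We also do not reach the best squared loss up to an additive $\varepsilon$ in the fully agnostic setting: Proposition 3.1 and Theorem 3.4 both lose a multiplicative factor.

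## A Convex Training

We suppress the argument $x$ when it is clear.

**Lemma A.1 (Biased gradient descent; cf. Zinkevich, 2003).** *Let $f$ be convex on a Hilbert space. At each point of the ball $\|\theta\|\le B$, suppose an oracle returns $G$ with $\mathbb E\|G\|^2\le V^2$ and with $\mathbb EG$ within $\beta$ of a subgradient. The average $\bar\theta$ of $T$ projected gradient iterates satisfies*

$$\mathbb Ef(\bar\theta)\le\min_{\|\theta\|\le B}f(\theta)+BV/\sqrt T+2B\beta.$$

*Proof.* Start at zero with step size $a=B/(V\sqrt T)$. Projection is nonexpansive, so for any $\theta^*$ in the ball,

$$\sum_i\langle G_i,\theta_i-\theta^*\rangle\le \frac{B^2}{2a}+\frac a2\sum_i\|G_i\|^2.$$

Take expectations, and use $\|\theta_i-\theta^*\|\le2B$ and convexity. □

**Lemma A.2 (Witnesses).** *Let Assumption 1 hold.*

*(a) For a routed model and loss (1), some $\theta^*$ with $\|\theta^*\|\le C\gamma^{-4K}$ satisfies, for all $|t|\le1$,*

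$$\mathcal L(c_{\theta^*}(x),t)\le4\cdot\mathbf 1\{\min(\Delta,\Gamma)<\gamma\}+C\gamma^{-4K}(t-m)^2.$$

*(b) For a max-affine model and loss (2), some $\theta^*$ with $\|\theta^*\|\le C$ satisfies $\mathcal L(c_{\theta^*}(x),m(x))=0$.*

*Proof.* A product of at most $4K$ regressors and at most one separator equals $\langle u,\Phi(x)\rangle$ for some $\|u\|\le1$. This gives the norm bounds for the polynomials below.

(a) Put

$$W_j(t)=\prod_{i\ne j}(t-\ell_i)^2,\qquad A=(2/\gamma)^{4K-5},\qquad Q(t,s)=A\sum_{j,k}g_{jk}W_j(t)W_k(s).$$

This polynomial is antisymmetric and has degree at most $2K-2$ in each variable. For $j\ne z$, $W_j(t)$ contains the factor $(t-m)^2$. Hence, for $|t|,|s|\le1$,

$$Q(t,s)\ge AW_z(t)\sum_{k\ne z}g_{zk}W_k(s)-CA(t-m)^2.\tag{4}$$

The first term is nonnegative, so the loss is always at most $4+CA(t-m)^2$. This proves the claim if $\min(\Delta,\Gamma)<\gamma$. It also does so if $|t-m|>\gamma/2$, since then $4\le16\gamma^{-2}(t-m)^2$.

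In the remaining case, $W_z(t)\ge(\gamma/2)^{2K-2}$. Among the indices other than $z$, choose $k$ with $\ell_k$ closest to $s$. Every $i\notin\{z,k\}$ has $|s-\ell_i|\ge\gamma/2$, so

$$g_{zk}W_k(s)\ge\gamma(\gamma/2)^{2K-4}(s-m)^2.$$

The first term of (4) is therefore at least $2(s-m)^2$. Finish with $(t-s)^2\le2(s-m)^2+2(t-m)^2$.

(b) Take $P(t)=\prod_j(t-\ell_j)$. Since $m$ is its largest root, $P(m)=0$ and $P(m+s)\ge s^K$ for $s\ge0$. □

**Proof of Proposition 3.1.** Apply Lemma A.1 to $f(\theta)=\mathbb E\mathcal L(c_\theta(x),y)$, with $B=C\gamma^{-4K}$, $V=C$ and $\beta=0$. Bound its minimum by Lemma A.2(a). Then use (3) with $t=y$ and $\varepsilon_0=\varepsilon/2$. □

## B Denoising

Let Assumption 2 hold, with $\|x\|,\|w_j\|\le1$. The first $2K$ noise moments lie in $[-1,1]$. Until the validation step, fix a grid point $\mu$ within $\zeta$ of them in every coordinate.

**Lemma B.1 (Moment correction).** *For $i\le2K$ and $|t|\le1$,*

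$$|\mathbb EH_i(t+\xi)-t^i|\le C\zeta,\qquad \mathbb EH_i(t+\xi)^2\le C.$$

*Proof.* For the true moments, the binomial theorem and induction give $\mathbb EH_i(t+\xi)=t^i$. The coefficients of $H_i$ are fixed polynomials in $\mu$, so they are bounded and Lipschitz on $[-1,1]^{2K}$. Both claims now follow from $\mathbb E\xi^{4K}\le1$. □

**Lemma B.2 (Nodes).** *From $\lceil\zeta^{-2}\rceil$ samples one can construct distinct nodes $a_1(x),\dots,a_K(x)\in[-1,1]$ such that*

$$\Pi:=\mathbb E_x\prod_{i=1}^K|m(x)-a_i(x)|$$

*satisfies $\mathbb E\Pi\le C\sqrt\zeta$.*

*Proof.* Put $P_\theta(x,t)=t^K+\sum_{a<K}\langle\theta_a,\Phi(x)\rangle t^a$. The convex function $\mathbb EP_\theta(x,m)^2$ vanishes at the parameter of $\prod_j(t-\ell_j)$, which has norm at most $C$.

The components of its gradient are $\mathbb E[2P_\theta(x,m)m^a\Phi(x)]$. The integrands are polynomials in $m$ of degree less than $2K$. Applying $\sharp$ gives an oracle with bias $C\zeta$ and second moment $C$. Lemma A.1 yields a monic $\hat P$ with $\mathbb E\hat P(x,m)^2\le C\zeta$.

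Project the $K$ complex roots of $\hat P(x,\cdot)$ onto $[-1,1]$. This does not increase their distances to $m\in[-1,1]$. Let the $a_i$ be distinct points of that interval within $\zeta$ of the projections. Then

$$\prod_i|m-a_i|\le|\hat P(x,m)|+C\zeta,$$

and Cauchy–Schwarz finishes the proof. □

**Lemma B.3 (Denoising by interpolation).** *Let $G(x,t)$ take values in a Hilbert space, with $\|\partial_t^iG\|\le\Lambda$ for $0\le i\le K$ and $|t|\le1$. Let $q_x$ be the polynomial of degree less than $K$ that interpolates $G(x,\cdot)$ at the nodes. For a fresh sample, conditionally on the nodes,*

$$\|\mathbb Eq_x^\sharp(y)-\mathbb EG(x,m(x))\|\le C\Lambda(\Pi+\zeta),\qquad \mathbb E\|q_x^\sharp(y)\|^2\le C\Lambda^2.$$

*Proof.* By the Hermite–Genocchi formula, a divided difference of order $i\le K$ has norm at most $\Lambda/i!$, however close the nodes are. Newton's interpolation formula therefore bounds the coefficients of $q_x$ by $C\Lambda$. It also gives

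$$\|G(x,m)-q_x(m)\|\le\frac{\Lambda}{K!}\prod_i|m-a_i|.$$

Apply Lemma B.1 conditionally on $x$. □

**Proof of Theorem 3.2.** For (a), use loss (1) with $B=C\gamma^{-4K}$ and $\varepsilon_0=\varepsilon/8$. For (b), use loss (2) with $B=C$ and $\varepsilon_0=(\varepsilon/2)^{K/2}/4$.

*Smoothing.* Each loss is a maximum of functions $f_s(c,t)$ that are affine in $c$ and polynomial in $t$. The index $s$ ranges over an interval, with one extra index in (2).

For $\|\theta\|\le B$ and $|t|\le1$, these functions are $CB$-Lipschitz in $s$, and their $t$-derivatives are bounded by $CB$. The gradient $\nabla_cf_s$ and its $t$-derivatives are bounded by $C$.

Keep a grid of $n=\lceil CB/\varepsilon_0\rceil$ indices, including the extra one. Set

$$\tau=\varepsilon_0/\log n,\qquad \tilde{\mathcal L}=\tau\log\sum_se^{f_s/\tau}.$$

Then $\tilde{\mathcal L}$ is convex in $c$, and $|\tilde{\mathcal L}-\mathcal L|\le\varepsilon_0$. Its gradient is $\sum_s\pi_s\nabla_cf_s$, where the softmax weights satisfy

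$$\partial_t\pi_s=\tau^{-1}\pi_s\Big(\partial_tf_s-\sum_{s'}\pi_{s'}\partial_tf_{s'}\Big).$$

By induction, $\sum_s|\partial_t^i\pi_s|\le C(B/\tau)^i$ for $i\le K$. Thus $G(x,t)=\nabla_\theta\tilde{\mathcal L}(c_\theta(x),t)$ satisfies the hypothesis of Lemma B.3 with $\Lambda=C(B/\tau)^K$.

*Training.* Apply Lemma A.1 to $\mathbb E\tilde{\mathcal L}(c_\theta(x),m(x))$, using the oracle of Lemma B.3 and $T=\lceil\zeta^{-2}\rceil$ fresh samples. Averaging over the nodes gives

$$\mathbb E\mathcal L(c_{\bar\theta}(x),m)\le\min_{\|\theta\|\le B}\mathbb E\mathcal L(c_\theta(x),m)+2\varepsilon_0+CB\Lambda\sqrt\zeta.$$

Choose $\zeta$ so that the last term equals $\varepsilon_0$. Now use Lemma A.2 and (3).

In (a), the squared error is at most $4\omega(\gamma)+\varepsilon/2$. In (b), $\mathbb E|h_{\bar\theta}-m|^K\le4\varepsilon_0$, so Jensen's inequality bounds the squared error by $\varepsilon/2$.

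*Validation.* The moment grid produces $M\le C\zeta^{-2K}$ predictors, all with values in $[-1,1]$. The statistic $h(x)^2-2h(x)y$ has bounded variance and mean $\mathbb E(h-m)^2-\mathbb Em^2$.

With $N$ validation samples, the expected maximum deviation over the $M$ predictors is at most $C\sqrt{M/N}$. Taking $N=CM/\varepsilon^2$, selection adds at most $\varepsilon/2$ to the expected error.

*Running time.* We have $1/\zeta\le C(B/\varepsilon_0)^{O(K)}$. This is at most $C(\gamma\varepsilon)^{-O(K^2)}$ in (a) and $C\varepsilon^{-O(K^2)}$ in (b).

All iterates lie in the span of the sampled features, so a run needs $O(T^2)$ kernel evaluations. The nodes require approximate roots of a monic polynomial of degree $K$ with bounded coefficients. A prediction requires a search over $t$ and $s$ with mesh $\varepsilon_0/(CB)$. Accounting for all $M$ runs and for validation gives the stated bounds. □

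## C Two Clusters

We use the following result of Blum et al. (1998). Under any distribution on $b$-bit vectors in $\mathbb R^n$, halfspaces can be learned to error $\varepsilon$, with failure probability $\varepsilon$, in time $\mathrm{poly}(n,b,1/\varepsilon)$. The learner accesses labels only through statistical queries. These are expectations of bounded functions of an example and its label, to inverse-polynomial accuracy.

**Proof of Theorem 3.3.** It suffices to obtain error $C\varepsilon$. As in Appendix B, we try every moment guess within a common time limit and then validate. Consider an accurate guess, with $\zeta$ a sufficiently small inverse polynomial.

*A set of plausible values.* Let $v(x,t)\in\mathbb R^n$, with $n=O(p^2)$, list the monomials of degree at most two. Put

$$\Sigma=\mathbb E\,v(x,m)v(x,m)^\top.$$

The integrand has degree at most four in $m$. By Lemma B.1 and Chebyshev's inequality, for any inverse-polynomial $\lambda$ we obtain a symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le\lambda$, except with probability $\varepsilon$. Define

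$$S(x)=\big\{t\in[-1,1]:\ v(x,t)^\top(\hat\Sigma+2\lambda I)^{-1}v(x,t)\le n/\varepsilon\big\}.$$

At $t=m$, the quadratic form has mean at most $\mathrm{tr}(\Sigma(\Sigma+\lambda I)^{-1})\le n$. Hence $\mathbb P(m\notin S(x))\le\varepsilon$.

Let $u$ be the coefficient vector of $(t-\ell_1)(t-\ell_2)$. Then $u^\top\Sigma u=0$ and $\|u\|\le C$. For $t\in S(x)$, Cauchy–Schwarz gives

$$(t-\ell_1)^2(t-\ell_2)^2\le u^\top(\hat\Sigma+2\lambda I)u\cdot n/\varepsilon\le C\lambda n/\varepsilon.$$

Choose $\lambda$ to make the right side $\varepsilon^4$. Every point of $S(x)$ is then within $\varepsilon$ of $\ell_1$ or $\ell_2$.

*Reduction to classification.* Let $E=\{x:\mathrm{diam}\,S(x)>4\varepsilon\}$. Outside $E$, predict the smallest point of $S(x)$, or zero if it is empty. This contributes error $C\varepsilon$.

On $E$, the endpoints $a_-=\min S(x)$ and $a_+=\max S(x)$ are within $\varepsilon$ of $\min(\ell_1,\ell_2)$ and $\max(\ell_1,\ell_2)$, respectively. The support of $x$ is finite, so by slightly increasing the constant term of $g$ we may assume $g\ne0$ on it. Then $m$ is within $\varepsilon$ of $a_\sigma$, where

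$$\sigma(x)=\mathrm{sign}\big(g(x)(\ell_1(x)-\ell_2(x))\big).$$

This is a halfspace in the monomials of degree at most $d+1$.

*Answering the queries.* On $E$, the value $m$ lies more than $\varepsilon$ from $(a_-+a_+)/2$, on the side given by $\sigma$. Let $\chi$ be a fixed smooth step, equal to zero below $-1$ and to one above $1$. For a query $\phi$ bounded by one, put

$$G(x,t)=\mathbf 1_E(x)\Big[\phi(x,-1)+\big(\phi(x,1)-\phi(x,-1)\big)\,\chi\Big(\frac{2t-a_--a_+}{2\varepsilon}\Big)\Big].$$

Then $G(x,m)=\mathbf 1_E(x)\phi(x,\sigma(x))$, and Lemma B.3 applies with $\Lambda=C\varepsilon^{-2}$. Also, $\Pi\le C\sqrt\zeta/\varepsilon$ except with probability $\varepsilon$. Using fresh samples, we can therefore answer polynomially many queries to any inverse-polynomial accuracy, with total failure probability $C\varepsilon$.

Estimate $\mathbb P(E)$ directly. If the estimate is at most $2\varepsilon$, predict zero on $E$. Otherwise divide by it to answer queries conditional on $E$, run the halfspace learner, and predict $a_{\hat\sigma}$. All values lie in $[-1,1]$, so the total expected squared error is at most $C\varepsilon$. □

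## D The Approximation Scheme

The algorithm solves two systems of linear inequalities on independent samples. The first reduces the possible responses to a bounded number of candidates. The second removes candidates until $L$ short intervals cover the rest. In both we take the minimum-norm solution, which convex quadratic programming finds in polynomial time.

Fix a benchmark model, and call a point *good* if it is not bad. Put $\lambda=1+\alpha$. Round $y$ to the nearest point $\bar y$ of the grid $2\alpha\eta\mathbb Z$, and choose units in which $\lambda\eta=1$. At a good point, $\bar y$ is within distance one of some $\ell_j$ in task (a), and of $m$ in tasks (b) and (c).

**Lemma D.1 (Leave-one-out).** *Suppose each i.i.d. sample imposes finitely many linear inequalities on a vector in $\mathbb R^D$, and every finite sample is almost surely feasible. The minimum-norm solution for $N$ samples violates a constraint of a fresh sample with probability at most $D/(N+1)$.*

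*Proof.* Consider the solution for $N+1$ samples. By the optimality conditions and Carathéodory's theorem, it is a nonnegative combination of at most $D$ inward normals of active constraints. Deleting a sample that owns none of these constraints leaves the solution unchanged. Thus at most $D$ samples violate their own leave-one-out solutions. Exchangeability gives the claim. □

### D.1 Finding candidates

By equivalence of norms, there is an integer $A\ge1$, depending only on $K$, such that

$$\max_{[-1,1]}|q'|<A\|q\|_{L^2[0,1]}$$

for every nonzero polynomial $q$ of degree at most $K$.

Let $F(x,t)$ be a polynomial of total degree at most $2K$. Call a grid point $t$ a *candidate* at $x$ if, for both signs,

$$\int_0^1F(x,t\pm As)\,ds-F(x,t)\ge1.\tag{5}$$

The first system requires each training value $\bar y$ to be a candidate. These constraints are linear in $F$.

**Lemma D.2.** *The first system is feasible for every finite set of good points. For every $F$ and $x$, there are at most $C$ candidates, and they can be listed in polynomial time.*

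*Proof.* Take $F=\prod_j(t-\ell_j)^2$. At a good point, $q(s)=\prod_j(\bar y\pm As-\ell_j)$ has a root in $[-1/A,1/A]$. Hence

$$|q(0)|\le A^{-1}\max_{[-1,1]}|q'|<\|q\|_{L^2[0,1]}.$$

The left side of (5) is thus positive, and a large multiple of $F$ is feasible.

Now let $F$ be arbitrary. Condition (5) forces $F(x,\cdot)$ to exceed $F(x,t)$ on both sides of $t$, within distance $A$. So this polynomial is nonconstant and has a local minimum within $A$ of $t$. It has at most $K$ local minima, and the grid spacing is $2\alpha/\lambda$. To list the candidates, isolate the real roots of $\partial_tF$ and test the nearby grid points. □

### D.2 Zero-sum tests

Call $t_0<\dots<t_L$ *spread* if consecutive differences exceed $2\lambda^2$. Let $r$ be the smallest integer with

$$\vartheta:=\lambda^{-2r}\le1/(4K^2).$$

Then $r=O(\alpha^{-1}\log K)$ and $2r\alpha\ge1$. Set $D_0=2rK(K+1)+d$.

**Lemma D.3.** *For each task there are polynomials $Q_0,\dots,Q_L$ in $(x,t_0,\dots,t_L)$, of degree at most $D_0$, with two properties:*

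1. *$\sum_iQ_i=0$ identically.*
2. *If $(x,y)$ is good, the tuple is spread, and $t_i=\bar y$, then $Q_i>0$.*

*Proof.* Put

$$u_j(t)=\frac1{1+((t-\ell_j)/\lambda)^{2r}},\qquad U(t)=\sum_ju_j(t).$$

We have $u_j\ge1-\vartheta$ when $|t-\ell_j|\le1$, and $u_j\le\vartheta$ when $|t-\ell_j|\ge\lambda^2$.

We construct rational functions $R_i$ with the two properties. Multiplying them by the positive polynomial $\prod_{i,j}u_j(t_i)^{-1}$ gives the $Q_i$.

*Task (a).* Take

$$R_i=U(t_i)-\frac1{K+1}\sum_{k=0}^KU(t_k).$$

Each $\ell_j$ is within $\lambda^2$ of at most one entry of a spread tuple. Therefore

$$\sum_kU(t_k)\le K(1+K\vartheta)\le K+\tfrac14<(K+1)(1-\vartheta).$$

Since $U(\bar y)\ge1-\vartheta$, the claim follows.

*Task (b).* Take $R_0=\tfrac12-U(t_1)$ and $R_1=-R_0$. If $t_0=\bar y$, then $t_1>m-1+2\lambda^2\ge m+\lambda^2$, so $U(t_1)\le K\vartheta<\tfrac12$. If $t_1=\bar y$, then $U(t_1)\ge1-\vartheta>\tfrac12$.

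*Task (c).* Put $R(t,t')=\sum_{j,k}g_{jk}u_j(t)u_k(t')$. Take $R_0=R(t_0,t_1)$ and $R_1=R(t_1,t_0)=-R_0$. We must show that $R(\bar y,t')>0$ whenever $|t'-\bar y|>2\lambda^2$.

Write $s_j=|\bar y-\ell_j|/\lambda$ and $s_j'=|t'-\ell_j|/\lambda$. Using $\alpha\le1/4$,

$$s_z\le1,\qquad s_z'\ge\frac{2\lambda^2-1}{\lambda}\ge\lambda^2.$$

At a good point, $0<\rho\le1$ and $\Delta\ge8\rho^{-\alpha}/(\alpha\lambda)$. Since $8-\alpha\lambda\ge3\lambda^4$, every $k\ne z$ satisfies

$$s_k\ge\frac{\Delta-1}{\lambda}\ge\frac{3\lambda^2}{\alpha}\rho^{-\alpha}.$$

In particular, $u_k(\bar y)\le s_k^{-2r}\le\vartheta\rho$. The triangle inequality gives $s_k'\le s_z'+s_k+1$, and hence

$$\frac{u_k(\bar y)u_z(t')}{u_k(t')}\le\Big(\frac{s_k+s_z'+2}{s_ks_z'}\Big)^{2r}\le\Big(\frac1{s_z'}+\frac3{s_k}\Big)^{2r}\le\Big(\frac{1+\alpha}{\lambda^2}\Big)^{2r}=\vartheta.$$

Finally, $\rho\max_{j,k}|g_{jk}|=\Gamma>0$, so

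$$\begin{aligned}
R(\bar y,t')&=\sum_{k\ne z}g_{zk}\big[u_z(\bar y)u_k(t')-u_k(\bar y)u_z(t')\big]+\sum_{j,k\ne z}g_{jk}u_j(\bar y)u_k(t')\\
&\ge\Gamma\,\big(1-(K+2)\vartheta\big)\sum_{k\ne z}u_k(t')>0.\qquad\square
\end{aligned}$$

### D.3 Proof of Theorem 3.4

*The second system.* Fix the solution $F$ of the first system. The new unknown is a tuple $(Q_0,\dots,Q_L)$ in the linear space of polynomial tuples with degree at most $D_0$ and sum zero.

Call a candidate $a$ *accepted* at $x$ if $Q_i(x,t_0,\dots,t_L)\ge1$ for every spread tuple of candidates and every $i$ with $t_i=a$. On a fresh sample, require $\bar y$ to be accepted whenever it is a candidate.

Each sample imposes at most $C$ linear inequalities. By Lemma D.3 and scaling, every finite set of good points is feasible. Both systems have dimension at most some $D\le Cp^{D_0}$.

*Prediction.* No spread tuple consists entirely of accepted candidates, because the $Q_i$ sum to zero. Cover the accepted candidates greedily from the left by closed intervals of length $2\lambda^2$. At most $L$ intervals are used, since $L+1$ left endpoints would form a spread tuple. Output their midpoints, or zero if there are none.

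If $\bar y$ is an accepted candidate, the error in the original units is at most

$$(\lambda^3+\alpha)\eta\le(1+5\alpha)\eta.$$

Suppose each system receives $N$ samples from the distribution conditioned on being good. By Lemma D.1, the expected failure probability on that distribution is at most $2D/(N+1)$.

*Bad points.* Put $\nu=\mathrm{opt}_\eta+\varepsilon/(100D)$, and choose a benchmark whose bad probability is at most $\nu$. If $\nu>1/4$, the claimed bound is trivial.

Otherwise there is a power of two $N$ with $1/(8\nu)<N\le1/(4\nu)$. With probability at least $1/2$, all $2N$ samples are good. Conditionally on this event, Markov's inequality bounds the failure probability on good points by $32D\nu$, with probability at least $1/2$.

Thus, with probability at least $1/4$, a run has total error at most

$$33D\nu\le33D\,\mathrm{opt}_\eta+\varepsilon/3.$$

Run the procedure $O(\log(2/\delta))$ times for every power of two $N\le25D/\varepsilon$, discarding infeasible runs. By Hoeffding's inequality, a validation sample of polynomial size estimates all the resulting errors within $\varepsilon/3$, except with probability $\delta/2$. The predictor with the smallest estimate has error at most $33D\,\mathrm{opt}_\eta+\varepsilon$, with probability at least $1-\delta$. □

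## E Proof of Proposition 4.1

(i) Deciding whether two regressors fit $n$ rational points exactly is NP-hard (Yi et al., 2014). For each assignment of points to regressors, the best uniform error is the value of a linear program. It is therefore zero or at least $2^{-q}$, where $q$ is polynomial in the input length.

Choose $\eta$ so that the learner's enlarged tolerance is below $2^{-q}$. Run the learner on the uniform distribution over the points, with $\varepsilon<1/n$. If an exact fit exists, the output fits every point within that tolerance with high probability. If none exists, no pair of regressors does. This places the problem in RP.

(ii) Let $u$ and $v$ define the two halfspaces. Take $\ell_1$ to be a positive constant and $\ell_2=\ell_3=0$. Use the regions

$$\{u>0,\ v>0\},\qquad\{u>0,\ v<0\},\qquad\{u<0\},$$

with separators $g_{12}=v$ and $g_{13}=g_{23}=u$. After a constant rescaling, the routing margin is at least a constant multiple of $\gamma$. The function $m$ is a constant multiple of the indicator of the intersection. Thresholding an accurate regression predictor therefore learns it.

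(iii) For a DNF formula on $\{0,1\}^n$ with $K-1$ terms, let $V_j(x)$ count the violated literals of term $j$. Each $V_j$ is affine, and the formula equals

$$\max\{0,\ 1-V_1(x),\dots,1-V_{K-1}(x)\}.$$

Rescaling by polynomials in $n$ gives Assumption 1. Squared error $\varepsilon/\mathrm{poly}(n)$ then gives classification error $\varepsilon$. Finally, let $K$ grow slowly enough that $f(K)\le n$. □
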